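# When are graphlet counts locally sufficient for a stochastic block model?

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphlet kernel rests on the idea that counts of small subgraphs act as a sufficient statistic of a large graph. We determine when this holds, in Le Cam's local asymptotic sense, for stochastic block models with a fixed number $q\ge2$ of distinguishable blocks, positive connection probabilities, and average degree above a constant that depends on the model. Suppose that colour refinement separates the blocks, as it does for almost all parameters. Then at constant degree, graphlets of arbitrarily slowly growing size are sufficient and no fixed size is. At diverging degree a fixed size is sufficient. If the blocks are not separated, a fixed size is sufficient at degree $n^{\Omega(1)}$ but not at degree $n^{o(1)}$. For separated models of large constant degree we also prove local asymptotic normality, with a central sequence made of tree counts.

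## 1 Introduction

Large networks in biology, chemistry and the social sciences are often compared through their *graphlets*, the induced subgraphs on $k$ nodes. Shervashidze et al. (2009) built a kernel on the graphlet distribution and argued that, for a large graph, this distribution resembles a sufficient statistic. Taken literally, this is a strong claim: no test, estimator or competing kernel with access to the whole graph could do better. We study it for the stochastic block model, where the likelihood is a sum over exponentially many hidden labellings. Earlier work falls into three groups.

*Identifiability* results concern limiting subgraph densities. Finitely many of them determine a dense block model (Lovász & Sós, 2008). Tree densities see exactly what colour refinement sees (Dvořák, 2010; Grebík & Rocha, 2022). Such results do not say how much information the counts lose.

*Moment* methods turn counts into estimators. Bickel et al. (2011) obtained $\sqrt n$-consistent estimators from trees under a nondegeneracy condition. Gunderson et al. (2024) inverted the densities of stars and double stars, and Mossel et al. (2015) used cycles in the sparse symmetric model. These works do not show that counts match the likelihood.

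*Likelihood* theory supplies the benchmark. Bickel et al. (2013) proved local asymptotic normality when the degree grows faster than $\log n$, where the labels can be recovered exactly. At constant degree a positive fraction of the labels stays uncertain. The cavity method predicts the likelihood there (Decelle et al., 2011), and optimal label recovery is understood in several cases (Mossel et al., 2016; Abbe et al., 2021). To our knowledge, local asymptotic normality has not been proved in this regime.

**Paper contributions** For block models of large enough degree, we determine when graphlet counts are locally asymptotically sufficient (Theorem 3). The answer depends on colour refinement, the procedure behind the Weisfeiler–Lehman kernel (Shervashidze et al., 2011).

If refinement separates the blocks, then at large constant degree the local log-likelihood ratio is asymptotically an affine function of tree counts. A hyperplane in the feature space of the graphlet kernel, with slowly growing $k$, is therefore asymptotically Bayes optimal between nearby models (Section 3). At diverging degree a fixed $k$ suffices, and at polynomial degree separation is not needed (Section 4). If refinement fails and the degree is $n^{o(1)}$, graphlets of fixed size miss changes of polynomially small size, although the graph reveals changes of order $n^{-1/2}$ (Section 5).

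## 2 Graphlet spectra as statistics

### 2.1 Notation

Graphs are simple and undirected, with node set $[n]$. For $k\le n$, the *$k$-spectrum* $f_k(G)$ lists the number of induced copies in $G$ of each $k$-node graph. We use two standard facts (Lovász, 2012).

* **(S1)** A sum, over tuples of at most $k$ nodes, of a function of their adjacencies and coincidences is a linear function of $f_k$.
* **(S2)** The numbers of copies, not necessarily induced, of the connected graphs on at most $k$ nodes determine $f_k$.

A *block model* is a pair $\theta=(\pi,B)$. Here $\pi$ is a positive probability vector on $[q]$, $q\ge2$, and $B$ is a symmetric $q\times q$ matrix with positive entries and pairwise distinct rows. The coordinates of $\theta$ are $\pi_1,\dots,\pi_{q-1}$ and $B_{ab}$, $a\le b$. The *degree parameter* $d=d_n\ge1$ satisfies $d\max B\le n/2$.

Nodes receive independent hidden labels $\sigma_u\sim\pi$. Given the labels, pairs are joined independently, with probability $p_{ab}=dB_{ab}/n$ for labels $a,b$. We write $P_\theta$ for the law of $G$ and $A_e$ for the edge indicators. For a pair $e=uv$, we abbreviate $B_{\sigma_u\sigma_v}$ to $B_e$, and similarly for other matrices. Put

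$$\beta_a=\sum_bB_{ab}\pi_b,\qquad \alpha_a=\pi_ae^{-d\beta_a},\qquad \tilde B_{ab}=\frac{B_{ab}}{1-p_{ab}}.$$

Constants $C,c>0$ depend only on $\theta$ and their subscripts, and may change from line to line. Total variation distance is written TV.

### 2.2 Sufficiency of the spectrum

**Definition 1 (Sufficiency)** *Let*

$$\delta_n(k,r)=\inf_\Psi\ \sup_{|\theta'-\theta|\le r/\sqrt n}\mathrm{TV}\big(\text{law of }\Psi(f_k(G))\text{ under }P_{\theta'},\ P_{\theta'}\big),$$

*where $\Psi$ ranges over randomized maps from spectra to graphs. The $k_n$-spectrum is* sufficient at $\theta$ *if $\delta_n(k_n,r)\to0$ for every $r$.*

This is local asymptotic sufficiency (Le Cam & Yang, 2000). Any procedure can be run on $\Psi(f_k(G))$ in place of $G$, and its risk under a bounded loss changes by $o(1)$ throughout the neighbourhood.

**Definition 2 (Separated model)** *Let $\mathcal P_0$ be the partition of $[q]$ with one cell. The* profile *of $a$ over $\mathcal P_j$ is $(\sum_{b\in I}B_{ab}\pi_b)_{I\in\mathcal P_j}$, and $\mathcal P_{j+1}$ groups the blocks with equal profiles. We call $\theta$* separated *if $\mathcal P_q$ consists of singletons.*

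Each partition refines the previous one, so $\mathcal P_{q+1}=\mathcal P_q$. If the $\beta_a$ are distinct, as they are for almost every $\theta$, then $\theta$ is separated.

**Theorem 3** *For every block model $\theta$ there is a constant $d_0$ such that the following hold at $\theta$.*

*(a) Let $\theta$ be separated and $d\ge d_0$ be constant. The $k_n$-spectrum is sufficient for every $k_n\to\infty$, and no spectrum of fixed size is sufficient.*

*(b) Let $\theta$ be separated and $d\to\infty$. Some spectrum of fixed size is sufficient. If the $\beta_a$ are distinct and $d=o(n)$, size $2q$ is enough.*

*(c) Let $d\ge n^{\epsilon}$ for a fixed $\epsilon>0$. Some spectrum of fixed size is sufficient, whether or not $\theta$ is separated.*

*(d) Let $\theta$ not be separated and $d_0\le d\le n^{o(1)}$. No spectrum of fixed size is sufficient, and sufficiency also fails for some $k_n\to\infty$.*

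We enlarge $d_0$ finitely many times in the course of the proof.

### 2.3 Likelihood ratios

**Lemma 4** *Let $L=dP'_n/dP_n$. Under $P_n$, suppose that $\mathbb EL^2=O(1)$ and $\log L$ is tight. Let $f$ be a statistic and $\bar L=\mathbb E[L\mid f]$.*

*(i) If $L$ is a function of $f$ up to $o_P(1)$, then $\mathbb E|L-\bar L|\to0$ and $\mathbb E|L/\bar L-1|\to0$.*

*(ii) If one randomized map takes the two laws of $f$ to within $o(1)$ of $P_n$ and $P_n'$, then $\log L=\log\bar L+o_P(1)$.*

**Proof** (i) By truncation and uniform integrability, $L$ is within $o(1)$ in $L^1$ of a function of $f$, and hence of $\bar L$. So $L/\bar L\to1$ in probability. This ratio is nonnegative with mean one, so it converges in $L^1$.

(ii) Hellinger affinity cannot decrease under a randomized map, so $\mathbb E\sqrt{\bar L}-\mathbb E\sqrt L\to0$. Twice this difference equals $\mathbb E[(\sqrt L-\sqrt{\bar L})^2/\sqrt{\bar L}]$. The claim follows by tightness. ■

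The first quantity in (i) is twice the error in simulating $P'_n$ by drawing from $P_n(\cdot\mid f)$. The second is twice the mean distance between $P_n(\cdot\mid f)$ and $P'_n(\cdot\mid f)$.

Let $N_a$ count the nodes with label $a$, and $M_{ab}$ the edges with labels $\{a,b\}$. The probability of $(G,\sigma)$ depends only on $T=(N_a,M_{ab})$. Define $\hat\theta=(\hat\pi,\hat B)$ by letting $\hat\pi=N/n$ and letting $d\hat B_{ab}/n$ be the edge density between blocks $a$ and $b$. Taylor expansion of the multinomial and binomial likelihoods gives the following.

* **(L)** Let $\theta',\theta''\to\theta$ with $\pi''-\pi'=O(n^{-1/2})$ and $B''-B'=O((nd)^{-1/2})$. Under $\theta'$, the likelihood ratio $\Lambda$ of $(G,\sigma)$ has bounded second moment. Up to $o_P(1)$, $\log\Lambda$ is an affine function, with bounded coefficients, of the tight vector $(\sqrt n(\hat\pi-\pi'),\sqrt{nd}(\hat B-B'))$.

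### 2.4 Local sums

Let $\mathbb T$ be the branching process whose root $o$ has a label drawn from $\pi$, and in which a node labelled $a$ has $\mathrm{Poisson}(dB_{ab}\pi_b)$ children labelled $b$, independently for each $b$. Let $\mathbb T_R$ be the tree cut at depth $R$, with the labels removed.

Let $b_R(u)$ be the size of the ball of radius $R\ge1$ around $u$. Domination by a branching process and Minkowski's inequality give $\|b_R\|_p\le(C_pd)^R$, both in $G$ and in $\mathbb T$. For fixed $R$ and $d=n^{o(1)}$, the usual breadth-first coupling (Bollobás et al., 2007) matches the labelled balls of $G$ and $\mathbb T$ except with probability $n^{-1+o(1)}$. The same holds for $G-v$.

A function $\varphi(G,u)$ has *radius* $R$ if it depends only on the isomorphism type of the labelled rooted ball and is bounded by a polynomial in $b_R(u)$. Its norms are taken on $\mathbb T$.

**Lemma 5** *Let $\varphi$ have fixed radius $R$, and let $\Phi=\sum_u\varphi(G,u)$.*

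*(i) For constant $d$, $\Phi/n\to\mathbb E_{\mathbb T}\varphi$ in $L^2$, and $\limsup_n\mathrm{Var}(\Phi)/n\le(Cd)^{6R}\|\varphi\|_4^2$.*

*(ii) For $d=n^{o(1)}$, uniformly over $|\varphi|\le Cb_R$ and over parameters near $\theta$,*

$$\mathbb E(\Phi-n\mathbb E_{\mathbb T}\varphi)^2\le n^{o(1)}\big(1+n\mathbb E_{\mathbb T}|\varphi|\big).$$

**Proof** If $F_v$ is any function of the labelled graph $G-v$, the Efron–Stein inequality gives

$$\mathrm{Var}\,F\le\sum_v\mathbb E(F-F_v)^2.\tag{1}$$

Let $\Phi_v$ be the sum $\Phi$ computed in $G-v$, and let $g(G,v)$ be the sum of $|\varphi(G,u)|$ over the ball of radius $R$ around $v$. Then

$$|\Phi-\Phi_v|\le g(G,v)+\sum_{w\sim v}g(G-v,w).$$

Given $G-v$ and the labels, the edges at $v$ are independent with probabilities at most $Cd/n$. So the last sum has second moment at most $Cd^2\,\mathbb Eg(G-v,w)^2$. By Cauchy–Schwarz, $\sum_vg(G,v)^2\le\sum_u\varphi(G,u)^2b_{2R}(u)^2$. Hence

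$$\mathrm{Var}\,\Phi\le Cd^2n\,\mathbb E[\varphi^2b_{2R}^2],$$

where we take the larger of the expectations in $G$ and in $G-v$. Part (i) follows from Hölder's inequality and the coupling. For (ii), use the coupling and the fact that $b_{2R}\le n^{o(1)}$ except with probability $n^{-\omega(1)}$. ■

### 2.5 Tree counts

The *density* of a tree $F$ is

$$\lambda_F(\theta)=\sum_{s:V(F)\to[q]}\ \prod_v\pi_{s_v}\prod_{vw\in E(F)}B_{s_vs_w}.$$

**Lemma 6** *If $\theta$ is separated, then for some $k$ the map $(\lambda_F)_{|V(F)|\le k}$ has an injective derivative at $\theta$. If the $\beta_a$ are distinct, one can take $k=2q$.*

**Proof** For rooted $F$, let $g_F(a)$ be the same sum with the root label fixed to $a$ and its factor $\pi_a$ omitted. Gluing trees at their roots multiplies these functions. Attaching a new root applies $B\,\mathrm{diag}(\pi)$. By induction on $j$ and polynomial interpolation, their span contains the indicator of every cell of $\mathcal P_j$.

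Choose a combination $g_a$ of rooted trees that equals the indicator $1_a$ at $\theta$. At a nearby $\theta'$ we have $3g_a^2-2g_a^3=1_a+O(|\theta'-\theta|^2)$. Averaging this function over the root gives $\pi'_a$ up to second order. Joining two such functions by an edge gives $\pi'_a\pi'_bB'_{ab}$ up to second order. Both are linear combinations of tree densities, so the derivative is injective.

For the second claim we use the trees of Gunderson et al. (2024). Suppose that all densities with at most $2q$ nodes have zero derivative in some direction. The stars give $\sum_a(\dot\pi_aP(\beta_a)+\pi_a\dot\beta_aP'(\beta_a))=0$ for every polynomial $P$ of degree below $2q$. Hermite interpolation yields $\dot\pi=\dot\beta=0$. The double stars then give $\sum_{a,b}\pi_a\pi_b\dot B_{ab}\beta_a^i\beta_b^j=0$ for $0\le i,j<q$, so $\dot B=0$. ■

**Lemma 7** *Fix $d$. Let $\mathcal A_R$ be the span of the functions that count root-preserving embeddings of a rooted tree of depth at most $R$. For every $p<\infty$, $\mathcal A_R$ is dense among the $L^p$ functions of $\mathbb T_R$.*

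**Proof** On trees, $\mathcal A_R$ is closed under products, and it contains the sum over the children of the root of any function in $\mathcal A_{R-1}$. We use induction on $R$, the case $R=0$ being trivial.

It suffices to approximate the indicator of one tree. This indicator is a function of the root degree and of finitely many numbers $n_i$, each counting the children whose subtree has a given shape. These variables have exponential moments, so polynomials in them are dense among their $L^p$ functions. By induction, positivity of $\pi$ and Minkowski's inequality, each $n_i$ can be approximated from $\mathcal A_R$ in every $L^{p'}$. Hölder's inequality extends this to polynomials in these variables. ■

## 3 Graphs of bounded average degree

In this section $\theta$ is separated and $d\ge d_0$ is constant. The likelihood ratio of $G$ is a posterior average of a function of $T$. We show that the posterior law of $T$ is asymptotically Gaussian, with a deterministic covariance and a mean given by tree counts.

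### 3.1 Resampling labels in a ball

Write $T=\sum_ut_u$, where $t_u$ records the label of $u$ and half of each edge at $u$. Let $R\ge2$, and let $W$ be the ball of radius $R-1$ around $u$. The operator $\nu_R$ redraws the labels in $W$ with probability proportional to

$$\prod_{w\in W}\alpha_{\sigma_w}\prod_{\text{edges }e\text{ meeting }W}B_e\tag{2}$$

and keeps all other labels. On $\mathbb T$, this is the conditional law given the tree and the labels at depth $R$ or more.

Define

$$m_R=\mathbb E[t_o\mid\mathbb T_R],\qquad z_R=\nu_Rt-m_R,$$

where $\nu_Rt$ is the mean of $t$ after redrawing. These are functions of radius $R$, with $m_R=0$ on balls that are not trees. Note that $m_R$ does not use the labels.

**Lemma 8** *For $d\ge d_0$ we have $\|z_R\|_4\le C_de^{-cdR}$.*

**Proof** We use the disagreement argument of van den Berg (1993). Let $\sigma,\sigma'$ be independent draws of the labels given $\mathbb T_R$. Let $\mathcal B$ be the event that they differ at every node of some descending path from depth $1$ to depth $R$.

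Condition on $\mathbb T_R$ and on both sets of labels at depth $R$. Off $\mathcal B$, the components of $\{\sigma\ne\sigma'\}$ that contain the root or one of its children avoid depth $R$. Exchanging $\sigma$ and $\sigma'$ on these components is an involution. It preserves the product of the weights (2) and exchanges $t_o(\sigma)$ with $t_o(\sigma')$. Thus $|\nu_Rt(\sigma)-\nu_Rt(\sigma')|$ is at most $Cb_1(o)$ times the conditional probability of $\mathcal B$. Averaging over $\sigma'$ gives

$$\|z_R\|_4\le Cd\,\mathbb P(\mathcal B)^{1/8}.$$

To bound $\mathbb P(\mathcal B)$, we define a guess $\tau_j(w)\in\mathcal P_j$ from the $j$ generations below $w$. The guess $\tau_0$ is trivial. For $\tau_{j+1}(w)$, count the children of $w$ by their value of $\tau_j$, divide by $d$, and choose the cell with the nearest profile in maximum norm.

Choose $\gamma>0$ so that distinct profiles over any $\mathcal P_j$ are more than $4\gamma$ apart. Given $\sigma_w$, the counts are Poisson. By induction on $j\le q$ and Chernoff's bound, for large $d$ the normalized counts lie within $\gamma$ of the true profile except with probability $e^{-cd}$. When this holds at the last step, $\tau_q(w)$ is correct. Since $1/d\le\gamma$, it stays correct if $w$ receives one extra child with an arbitrary subtree.

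On $\mathcal B$ there is a path of length $R$ along which $\tau_q$ disagrees with one of the two labellings at $(R-q)/2$ or more of the depths $1,\dots,R-q$. Each labelling has the same joint law with $\mathbb T_R$ as the true one. The expected number of paths is at most $(Cd)^R$. By the Mecke formula for Poisson processes, given a path and its labels, the trees hanging off it are independent branching processes. Hence

$$\mathbb P(\mathcal B)\le2\cdot2^R(Cd)^Re^{-cd(R-q)/2},$$

which proves the claim for large $d_0$. ■

### 3.2 Expansion of the likelihood

**Theorem 9** *Let $\theta$ be separated, $d\ge d_0$ constant and $k_n\to\infty$. There are a positive definite matrix $\mathcal I$ and vectors $\Delta_n$, affine in the counts of trees with at most $k_n$ nodes, with the following properties under $P_\theta$. We have $\Delta_n\Rightarrow N(0,\mathcal I)$, and whenever $h_n\to h$,*

$$\log\frac{dP_{\theta+h_n/\sqrt n}}{dP_\theta}(G)=h^\top\Delta_n-\tfrac12h^\top\mathcal Ih+o_P(1).$$

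**Proof** Let $\xi=(T-\mathbb ET)/\sqrt n$. By the multinomial and binomial central limit theorems, $\xi\Rightarrow N(0,V)$ for some $V$, and $\xi$ has bounded moments. By (L) there is a matrix $K$ such that the likelihood ratio of $(G,\sigma)$ satisfies

$$\log\Lambda=(Kh)^\top\xi-\tfrac12(Kh)^\top V(Kh)+o_P(1).\tag{3}$$

*Step 1: an identity for the posterior.* We adapt the exchangeable pairs of Stein (1986). Fix $R$ and $u$, and obtain $\sigma'$ from $\sigma$ by applying $\nu_R$ around $u$. Primes denote quantities computed from $\sigma'$. Put $\delta=T'-T$.

The weights (2) approximate the effect of non-edges by $e^{-d\beta_a}$. In the true posterior, a label $a$ has the factor $\exp(-d\sum_bB_{ab}N_b/n)$ instead, up to smaller terms. The difference has order $n^{-1/2}$ and must be kept. Comparing the two products gives

$$\rho:=\frac{\mathbb P(G,\sigma')\,\nu_R(\sigma)}{\mathbb P(G,\sigma)\,\nu_R(\sigma')}=\exp\Big(-\frac{\delta^\top J\xi}{\sqrt n}+O\Big(\frac{b_R(u)^2}{n}\Big)\Big),$$

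where $J$ equals $dB$ on the coordinates $N_a$ and is zero elsewhere.

For every $g$ we have $\mathbb Eg(G,\sigma,\sigma')=\mathbb E[\rho\,g(G,\sigma',\sigma)]$. Therefore, for a function $\psi(G)$ with $|\psi|\le1$ and a real vector $s$,

$$2\,\mathbb E\big[\psi e^{is^\top\xi}(t_u-t_u')\big]=\mathbb E\big[\psi\,(\rho e^{is^\top\xi'}-e^{is^\top\xi})(t_u'-t_u)\big].\tag{4}$$

We apply this identity on the event that $b_R(u)\le n^{0.01}$ and that the block sizes outside $W$ are within $n^{0.6}$ of $n\pi$. The event does not involve the labels in $W$, so (4) remains valid on it. It fails with probability $n^{-\omega(1)}$, so the left side changes negligibly. On the event,

$$\rho e^{is^\top\xi'}-e^{is^\top\xi}=e^{is^\top\xi}\,\frac{\delta^\top(is-J\xi)}{\sqrt n}+O\Big(\frac{b_R(u)^4(1+|\xi|^2)}n\Big).$$

Sum (4) over $u$ and divide by $2\sqrt n$. By Lemma 5, the average over $u$ of $\frac12\nu_R[(t_u'-t_u)\delta^\top]$ converges in $L^2$ to a constant matrix $\Sigma_R$. With $Y=n^{-1/2}\sum_u(t_u-\nu_Rt_u)$ we obtain

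$$\mathbb E\big[\psi e^{is^\top\xi}\,Y\big]=\mathbb E\big[\psi e^{is^\top\xi}\,\Sigma_R(is-J\xi)\big]+o(1),\tag{5}$$

uniformly in $\psi$ and in bounded $s$. Taking $\psi=1$ and $s=0$ shows that $\mathbb EY\to0$. Hence

$$Y=\xi-S_R-Z_R+o(1),$$

where $S_R$ and $Z_R$ are the centred sums of $m_R$ and $z_R$ over the nodes, divided by $\sqrt n$.

*Step 2: letting $R$ grow.* By Lemmas 5 and 8, $\limsup_n\|Z_R\|_2\le C_d(Cd)^{3R}e^{-cdR}$. This tends to $0$ as $R\to\infty$ if $d_0$ is large.

On $\mathbb T$, let $\mathcal F_R$ be generated by the tree and the labels at depth at least $R$. Let $T_R$ be the value of $T$ on the tree cut at depth $R$. Then $\Sigma_R=\mathbb E\,\mathrm{Cov}(t_o,T_R\mid\mathcal F_R)$. The law of total covariance gives

$$\Sigma_{R+1}-\Sigma_R=\mathbb E\,\mathrm{Cov}(z_R,T_{R+1}\mid\mathcal F_{R+1}).$$

This has norm at most $(Cd)^{R+1}\|z_R\|_2$, which is summable. So $\Sigma_R$ converges to a matrix $\Sigma$. Taking the supremum over $\psi$ in (5), we find numbers $\varepsilon_R\to0$ such that

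$$\mathbb E\Big|\mathbb E\big[e^{is^\top\xi}\big((I+\Sigma J)\xi-S_R-i\Sigma s\big)\,\big|\,G\big]\Big|\le\varepsilon_R(1+|s|)+o(1).\tag{6}$$

*Step 3: solving the identity.* The matrix $I+\Sigma J$ is invertible. Indeed, suppose that $v^\top(I+\Sigma J)=0$ for a real $v$. The number $v^\top S_R$ is real and determined by $G$. Thus (6) implies $|v^\top\Sigma s|\,e^{-s^\top Vs/2}=0$ for all $s$. Hence $v^\top\Sigma=0$, and so $v=0$.

Let $Q=(I+\Sigma J)^{-1}$, let $\Gamma$ be the symmetric part of $Q\Sigma$, and put

$$\chi(s)=\mathbb E\big[e^{is^\top(\xi-QS_R)}\mid G\big].$$

By (6), for $0\le x\le1$ we have $\frac{d}{dx}\chi(xs)=-x\,s^\top\Gamma s\,\chi(xs)$, up to an $L^1$ error of $O_s(\varepsilon_R)+o(1)$. Integrating gives $\chi(s)=e^{-s^\top\Gamma s/2}$, with an error of the same form. Since $|\chi|\le1$, the matrix $\Gamma$ is positive semidefinite.

By Lemmas 7 and 5, for each $R$ the vector $QS_R$ can be approximated in $L^2$, to any fixed accuracy, by an affine function of finitely many tree counts. Choose $R_n\to\infty$ slowly. We obtain vectors $\hat S_n$, affine in the counts of trees with at most $k_n$ nodes, such that:

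* $\hat S_n-QS_{R_n}\to0$ in $L^2$;
* the conditional law of $\xi-\hat S_n$ given $G$ converges weakly to $N(0,\Gamma)$, in probability.

Comparing characteristic functions gives $\hat S_n\Rightarrow N(0,V-\Gamma)$.

*Step 4: the likelihood ratio.* The likelihood ratio of $G$ is $\mathbb E[\Lambda\mid G]$. Truncate $\Lambda$ at a constant, apply (3) and the conditional convergence, and remove the truncation using $\mathbb E\Lambda^2=O(1)$. A Gaussian integral gives the stated expansion with

$$\Delta_n=K^\top\hat S_n,\qquad\mathcal I=K^\top(V-\Gamma)K.$$

Finally, under $\theta'$ near $\theta$, normalized tree counts have means $\lambda_F(\theta')+O(1/n)$ and variances $O(1/n)$. For $h\ne0$ and large $r$, Lemma 6 shows that they distinguish $\theta$ from $\theta+rh/\sqrt n$ with error at most $1/4$. So this likelihood ratio cannot tend to $1$, and $h^\top\mathcal Ih>0$. ■

### 3.3 Implications of the expansion

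Take $\Psi=P_\theta(\cdot\mid f_{k_n})$. By (S1), Theorem 9 and Lemma 4(i), its error tends to $0$ along every convergent sequence $h_n$. This proves the first half of Theorem 3(a).

Now consider two equally likely classes of graphs, with parameters $\theta$ and $\theta+h/\sqrt n$, $h\ne0$. The rule $h^\top\Delta_n>\frac12h^\top\mathcal Ih$ agrees with the likelihood ratio test with probability tending to $1$ under both classes. This rule is a hyperplane in the feature space of the size-$k_n$ graphlet kernel. Hence no classifier has asymptotically smaller error.

### 3.4 Graphlets of fixed size

**Theorem 10** *If $\theta$ is separated and $d\ge d_0$ is constant, no spectrum of fixed size is sufficient at $\theta$.*

**Proof** Suppose that $f_k$ is sufficient, where we may assume $k\ge2$. By Lemma 4(ii), $\Delta_n$ is a function of $f_k$ up to $o_P(1)$.

The vector $\xi$ lies in the hyperplane on which the $N$-coordinates sum to zero. So does $\hat S_n$ up to $o_P(1)$, because $V-\Gamma\preceq V$. The map $K^\top$ is injective on this hyperplane, since the labelled model has nonsingular information and as many parameters as the hyperplane has dimensions. Therefore $\hat S_n$ and $S_{R_n}$ are functions of $f_k$ up to $o_P(1)$.

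Let $y=B\alpha$. Separation implies that $\beta_a\ne\beta_b$ for some $a,b$. Then $y_a-y_b$ is an exponential sum in $d$ that is nonzero at $d=0$, so it has finitely many zeros. For $d\ge d_0$ we can therefore fix a block $a$ with $y_a<\max y$.

Let $S$ be the $M_{aa}$-coordinate of $S_{R_n}$. Once $R_n\ge3$, a component of $G$ that is a star with $j\ge2$ leaves contributes $w(j)/\sqrt n$ to $S$, where

$$w(j)=\frac{j\,\alpha_a^2B_{aa}\,y_a^{j-1}}{\sum_b\alpha_by_b^j}.$$

This sequence is positive and tends to $0$, so it is not a polynomial. Fix $j\ge2$ at which its $k$-th difference is nonzero.

For each $0\le l\le k$, take $\binom kl$ stars with $j+l$ leaves. Let $F_0$ be the forest of those with $l$ even, and $F_1$ the forest of those with $l$ odd. Both have $\kappa=2^{k-1}$ components. The number of copies in a star of a connected graph on at most $k$ nodes is a polynomial of degree below $k$ in the number of leaves. So these numbers agree for $F_0$ and $F_1$. By (S2), replacing an isolated $F_0$ by $F_1$ preserves $f_k$. It changes $S$ by $\omega/\sqrt n$ for a constant $\omega\ne0$.

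Place $F_0$ and $F_1$ on a common node set. For $l=0,1$, let $U_l$ be $n^{-\kappa}$ times the sum of $\prod_e\tilde B_e^{-1}$ over the embeddings of $F_l$ as a union of components of $G$, the product being over the embedded edges. The replacement, with labels unchanged, preserves $\mathbb P(G,\sigma)\prod_e\tilde B_e^{-1}$. Hence

$$\mathbb E[(U_1-U_0)\psi(f_k)]=0\ \text{ for all }\psi,\qquad\mathbb E[U_1e^{iS}]=e^{i\omega/\sqrt n}\,\mathbb E[U_0e^{iS}].$$

Deleting the edges at $v$ changes $U_l$ by $O(b_1(v)/n)$, so (1) gives $\mathrm{Var}\,U_l=O(1/n)$. The common mean of $U_0$ and $U_1$ has a positive limit. Thus $U=\sqrt n(U_1-U_0)$ is bounded in $L^2$.

Since $e^{iS}$ is within $o(1)$ in $L^2$ of a function of $f_k$, the first identity gives $\mathbb E[Ue^{iS}]\to0$. The second gives $\mathbb E[Ue^{iS}]=i\omega\,\mathbb EU_0\,\mathbb Ee^{iS}+o(1)$. This has a nonzero limit because $S$ is asymptotically Gaussian, a contradiction. ■

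## 4 Graphs of growing degree

### 4.1 Separated models

**Proof of Theorem 3(b)** By passing to subsequences and using part (c), proved below, we may assume that $d=o(n)$. Take $k$ from Lemma 6, and let the true parameter be $\theta'=\theta+O(n^{-1/2})$.

For a tree $F$ with $m$ edges, let $c_F$ be its number of embeddings in $G$, not necessarily induced, divided by $nd^m$. Condition on the labels and expand in the orthogonal variables $A_e-p'_e$, as in Janson and Nowicki (1991).

The term of order zero is $\lambda_F(\hat\pi,B')+O(1/n)$. The term of order one is the derivative of $\lambda_F(\hat\pi,\cdot)$ applied to $\hat B-B'$, up to $O_P(1/n)$. A set of $j$ edges of $F$ spanning $v$ nodes contributes variance $O(n^{j-v}d^{-j})$, and $v\ge j+1$ because $F$ is a tree. Therefore

$$c_F=\lambda_F(\hat\theta)+O_P\Big(\frac1{d\sqrt n}+\frac1n\Big)=\lambda_F(\hat\theta)+o_P\big((nd)^{-1/2}\big).$$

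Since $\hat\theta-\theta=O_P(n^{-1/2})$, linearizing $\lambda_F$ at $\theta$ costs $O_P(1/n)$. A left inverse of the derivative in Lemma 6 thus gives an affine function $\tilde\theta$ of $f_k$ with

$$\tilde\theta=\hat\theta+o_P\big((nd)^{-1/2}\big).\tag{7}$$

We finish with Le Cam's discretization. Round $\tilde\theta$ to a point $\theta^*$ of a grid with mesh $n^{-1/2}$ in $\pi$ and $(nd)^{-1/2}$ in $B$. Let $\Psi$ draw from $P_{\theta^*}(\cdot\mid f_k)$. With probability as close to $1$ as we wish, $\theta^*$ is one of the boundedly many grid points $\theta''$ within a bounded number of steps of $\theta'$.

For each such $\theta''$, (L) and (7) show that $\Lambda$ is a function of $f_k$ up to $o_P(1)$. By Lemma 4(i), the mean distance between $P_{\theta''}(\cdot\mid f_k)$ and $P_{\theta'}(\cdot\mid f_k)$ tends to $0$. Summing over these points proves the claim. ■

For example, with two blocks of different expected degree, graphlets on four nodes are sufficient whenever $d\to\infty$ and $d=o(n)$.

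### 4.2 Polynomial degree

We use the inequality of Kim and Vu (2000) in the following form. Let $X$ be a multilinear polynomial of fixed degree $\ell$, with nonnegative coefficients, in at most $n^2$ independent indicators. Suppose that every partial derivative of positive order has mean at most $E'\le\mathbb EX$. Then $|X-\mathbb EX|=O((E'\,\mathbb EX)^{1/2}\log^{2\ell}n)$ except with probability $n^{-\omega(1)}$.

**Proof of Theorem 3(c)** Fix $\ell$ with $d^{\ell-1}\ge n$. Let $X(u,v)$ be the number of paths of length $\ell$ from $u$ to $v$. For $u\ne v$ and given the labels, its mean has order $d^\ell/n$, and its derivatives have means $O(d^{\ell-1}/n)$. So for some $\eta>0$, with probability tending to $1$ uniformly over $|\theta'-\theta|\le r/\sqrt n$, all $u\ne v$ satisfy

$$nd^{-\ell}X(u,v)=B^{(\ell)}_{\sigma_u\sigma_v}+O(n^{-\eta}),\qquad B^{(\ell)}=B(\mathrm{diag}(\pi)B)^{\ell-1}.$$

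The matrix $B^{(\ell)}$ has the same kernel as $B$, so its rows are distinct. Hence the average over $w$ of $n^2d^{-2\ell}(X(u,w)-X(v,w))^2$ is within $O(n^{-\eta})$ of one of finitely many constants. That constant is $0$ exactly when $\sigma_u=\sigma_v$.

Apply a polynomial that equals $1$ at $0$, vanishes at the other constants, and has zero derivatives up to order $j$ at all of them. This gives

$$I(u,v)=1[\sigma_u=\sigma_v]+O(n^{-\eta j}).$$

For nodes $u_1,\dots,u_q$, let $\tilde T$ be $T$ computed with $I(u_a,\cdot)$ in place of the indicator of block $a$. If $j$ is a large enough constant, then for every monomial $\mu$ of degree at most $q!$,

$$\sum_{u_1,\dots,u_q}\ \prod_{a<b}\big(1-I(u_a,u_b)\big)\,\mu(\tilde T)=N_1\cdots N_q\sum_{g\in\mathrm{Sym}(q)}\mu(gT)+o(1).$$

By (S1), the left side is a function of $f_k$ for a fixed $k$. Rounding to the nearest integer and dividing by the case $\mu=1$ recovers the orbit average of each monomial. By Noether's degree bound these averages generate the invariants of the action of $\mathrm{Sym}(q)$, so they determine the orbit of $T$.

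The number of labellings of $G$ that give a prescribed value of $T$ is constant along an orbit. Hence the law of $G$ given the orbit of $T$ does not depend on the parameter. Let $\Psi$ draw from this law. Its error is at most the probability that the orbit was computed wrongly. ■

## 5 Models that are not separated

Let $\theta$ not be separated. Let $\bar B$ be obtained by averaging $B$, with weights $\pi_a\pi_b$, over each pair of cells of $\mathcal P_q$. Put $H=B-\bar B$. Then $H\ne0$, because $B$ has distinct rows and $\bar B$ does not. Since $\mathcal P_{q+1}=\mathcal P_q$,

$$\sum_{b\in I}H_{ab}\pi_b=0\quad\text{for every block }a\text{ and cell }I.\tag{8}$$

Write $P_x$ for the law of $G$ with parameter $(\pi,B+xH)$.

**Theorem 11** *There is $x_0>0$ such that, for $d_0\le d\le n^{o(1)}$, fixed $k$, large $n$ and $0<x\le x_0$:*

*(i) the laws of $f_k$ under $P_0$ and $P_x$ are within $x\,n^{o(1)}$ in total variation;*

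*(ii) $\mathrm{TV}(P_0,P_x)\ge1-C/(nx^2)$.*

Taking $x$ of order $r/\sqrt n$ and using the triangle inequality gives $\liminf_n\delta_n(k,r)\ge\frac12-C/r^2$ for every $k$. Together with a diagonal choice of $k_n$, this proves Theorem 3(d).

**Proof of (i)** Fix $x$ and write $B$ for $B+xH$. We show that $|\frac d{dx}\mathbb E\psi(f_k)|\le n^{o(1)}$, uniformly in $x$ and $|\psi|\le1$.

The derivative of $\log\mathbb P(G,\sigma)$ is $\sum_eH_e(A_e-p_e)/(B_e(1-p_e))$. Since $H\pi=0$, it equals $X/2$ up to $O(d^2)$ in $L^1$, where $X$ is the sum of $H_e/\tilde B_e$ over directed edges. It remains to bound $\mathbb E[\psi X]$. We may restrict to the event $\mathcal D$ that all degrees are at most $d\log n$, which fails with probability $n^{-\omega(1)}$.

*Types.* The *type* of a node lists the numbers of homomorphisms, rooted at that node, from all rooted trees with at most $k$ nodes. The type $\gamma$ of a directed edge is the pair of types of its ends. On $\mathcal D$ there are only $n^{o(1)}$ possible types.

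Let $D_\gamma(a,b)$ be the number of directed edges with type $\gamma$ and labels $(a,b)$, divided by $\tilde B_{ab}$. Then $X=\sum_\gamma X_\gamma$, where $X_\gamma=\sum_{a,b}H_{ab}D_\gamma(a,b)$.

Let $\mathbb P(\gamma\mid a,b)$ be the probability of obtaining type $\gamma$ by joining the roots of independent branching processes with root labels $a$ and $b$. Blocks in one cell have equal profiles, so they generate the same law of unlabelled trees. Hence this probability depends only on the cells of $a$ and $b$. Put

$$\mu_\gamma(a,b)=nd\,\pi_a\pi_b\,\mathbb P(\gamma\mid a,b),\qquad w_\gamma=\sum_{a,b}\mu_\gamma(a,b).$$

Lemma 5(ii) and the Mecke formula give

$$\mathbb E|D_\gamma-\mu_\gamma|^2\le n^{o(1)}(1+w_\gamma).\tag{9}$$

Types with $w_\gamma<1$ therefore contribute $n^{o(1)}$ in total. For any other type, define a sum over ordered pairs of directed edges of type $\gamma$:

$$Y_\gamma=\sum_{(u,v),(u',v')}\frac{H_{uv}-H_{uv'}}{\tilde B_{uv}\tilde B_{u'v'}}=\sum_{a,b,a',b'}(H_{ab}-H_{ab'})\,D_\gamma(a,b)\,D_\gamma(a',b').$$

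By (8), $H$ is orthogonal to $\mu_\gamma$ and annihilates its vectors of row and column sums. Hence $Y_\gamma=w_\gamma X_\gamma+O(|D_\gamma-\mu_\gamma|^2)$. By (9),

$$\mathbb E|X_\gamma-Y_\gamma/w_\gamma|\le n^{o(1)}.\tag{10}$$

*Switching.* We use the switching operation familiar from random regular graphs (Wormald, 1999). Call a pair in $Y_\gamma$ *admissible* if its four nodes are distinct, $uv'$ and $u'v$ are non-edges, and replacing $uv,u'v'$ by $uv',u'v$ preserves $f_k$.

Under this switch every node keeps the multiset of the old types of its neighbours. By induction on the size of the rooted tree, all types are unchanged. So the switch is an involution on labelled graphs with a marked admissible pair. It preserves $\psi1_{\mathcal D}$ and $\mathbb P(G,\sigma)/(\tilde B_{uv}\tilde B_{u'v'})$, and it reverses the sign of $H_{uv}-H_{uv'}$. Admissible pairs therefore contribute exactly $0$ to $\mathbb E[\psi1_{\mathcal D}Y_\gamma]$.

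We claim that a pair is admissible if its edges are more than $k$ apart and neither is within distance $k$ of a cycle of length at most $k+1$. After the two edges are deleted, the four nodes are pairwise more than $k$ apart. Thus no connected subgraph with a cycle and at most $k$ nodes uses a switched edge, before or after the switch. The counts of these subgraphs are preserved, and so are the homomorphism counts of trees with at most $k$ nodes. A tree's homomorphism count is its embedding count plus embedding counts of smaller connected graphs. By induction the tree counts are preserved, and (S2) proves the claim.

The number of cycles of length at most $k+1$ has $L^2$ norm $d^{O(k)}=n^{o(1)}$. By (9), the number of edges of type $\gamma$ has $L^2$ norm at most $n^{o(1)}w_\gamma$. On $\mathcal D$, balls of radius $k$ have $n^{o(1)}$ nodes. So the expected number of inadmissible pairs on $\mathcal D$ is at most $n^{o(1)}w_\gamma$. Combining this with (10) and summing over types gives $|\mathbb E[\psi X]|\le n^{o(1)}$. ■

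**Proof of (ii)** Let $F_x(G)=\log P_x(G)-|E(G)|\log(d/n)$ and $B^x=B+xH$. Let $B^*_e$ be the conditional mean of $B^x_e$ given the other edge indicators $A_{-e}$. Adding the edge $e$ changes $F_x$ by $\log B^*_e+O(d/n)$, which is bounded. By (1), $F_0$ has variance at most $Cnd^2$ under every $P_x$.

The edges are independent given the labels. Writing $I$ for mutual information, we therefore have

$$n\log q\ge I(\sigma;G)\ge\sum_eI(\sigma;A_e\mid A_{-e})\ge\frac{cd}n\sum_e\mathbb E_x(B^x_e-B^*_e)^2.$$

By symmetry, $\mathbb E_x(B_e^x-B^*_e)^2\le C/d$ for each $e$. Differentiating one edge probability at a time, and using $\mathbb E_x[\partial_xF_x]=0$, gives

$$\frac d{dx}\mathbb E_xF_x=\binom n2\frac dn\Big(\sum_{a,b}\pi_a\pi_bH_{ab}\log B^x_{ab}+O\big(d^{-1/2}+d/n\big)\Big).$$

By (8), at $x=0$ the sum equals

$$\sum_{a,b}\pi_a\pi_b(B_{ab}-\bar B_{ab})(\log B_{ab}-\log\bar B_{ab})>0.$$

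So the derivative is at least $cnd$ for small $x$ and $d\ge d_0$.

The Kullback–Leibler divergence of $P_x$ from $P_0$ equals $\mathbb E_x(F_x-F_0)$. It is at most the divergence between the labelled models, which is at most $Cndx^2$. Hence $\mathbb E_xF_0-\mathbb E_0F_0\ge cndx$ for $x\le x_0$. Chebyshev's inequality completes the proof. ■

## 6 Conclusions

For block models of large enough degree, the view of the graphlet distribution as a sufficient statistic is locally correct at almost every parameter. At constant degree the graphlet size must grow, but any rate of growth will do. The exceptions are the models of degree $n^{o(1)}$ whose blocks colour refinement cannot separate.

Our results are local in the parameter, keep the number of blocks fixed, and do not cover degrees below $d_0$. Some lower bound on the degree is needed in Theorem 11(ii), since the symmetric two-block model below the Kesten–Stigum threshold is contiguous to an Erdős–Rényi graph (Mossel et al., 2015). We leave open whether, at every constant degree, graphlets of slowly growing size are sufficient exactly when local algorithms estimate the labels optimally.
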